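\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Prob}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\Acc}{\mathrm{Acc}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\HC}{\mathrm{HC}}
\newcommand{\KL}{\mathsf{D}_{\mathrm{KL}}}
\newcommand{\TP}{\mathrm{TP}}
\newcommand{\pen}{\mathrm{pen}}
\newcommand{\hP}{\hat h_{\mathrm{PDP}}}
\newcommand{\hE}{\hat h_{\mathrm{EB}}}

\title{Multiclass Classification with Unknown Contrast Patterns:\\ Fundamental Limits of Adaptation and the Optimality of\\ Pooled Diversity Pursuit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
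We study classification with $p$ features, $p^{\vartheta+o(1)}$ training samples and about $2s\log p$ classes, when a fraction $p^{-\beta}$ of the features carry a weak class contrast of strength $r$. For $\vartheta=0$ and independent, uniformly directed contrasts, Moryoussef and Kipnis found a phase boundary $\xi^\star(\beta,s)$ above the binary boundary $\rho^\star(\beta)$. We let the directions follow an arbitrary unknown law that separates the classes, and determine when a classifier can match an oracle that knows this law. The minimax loss of accuracy tends to one in the window
\[
\rho^\star(\beta+\vartheta)<r<(1-\vartheta)\,\xi^\star\Bigl(\frac{\beta}{1-\vartheta},\frac{s}{1-\vartheta}\Bigr),
\]
and to zero when either inequality is strictly reversed. This gives a sharp critical number of classes for adaptation. We also find the exact minimax boundary when the useful features share $p^a$ unknown generic patterns. For $\vartheta=0$ it equals $\inf_{1\le k\le\infty}\xi^\star(\beta+a-a/k,\,s/k)$, outside a countable set of values of $a$. The $k$-th term corresponds to screening groups of $k$ features, and every $k$ is the unique minimizer for some parameters. One classifier, which uses none of the parameters, attains all of these limits.
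\end{abstract}

\section{Introduction}

In a problem with many classes, each useful feature has a pattern: the direction of its vector of centered class means. Patterns often recur. For example, many genes respond to a dose or to the time of day in the same way, and established methods in genomics gain power by learning such shared responses \cite{storey,urbut}. With two classes a pattern is only a sign. There, higher criticism (HC) thresholding attains the boundary of successful classification without knowing how rare or weak the useful features are \cite{dj08,dj09,jin09}.

Moryoussef and Kipnis \cite{mk} extended this theory to $C\sim2s\log p$ classes. They derived a higher boundary $\xi^\star(\beta,s)$ and attained it by HC thresholding of ANOVA p-values. Their patterns are independent and uniform on a sphere, so one feature says nothing about another. They note that it is unclear what other constructions would yield, and they leave polynomial sample sizes open. We ask how much of the multiclass penalty can be avoided by learning the patterns from the data.

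We allow the law $G$ of the patterns to be arbitrary and to change with $p$. The sample size is $n=p^{\vartheta+o(1)}$, and $\xi_\vartheta(\beta,s)$ denotes the rescaled boundary on the right of the display in the abstract.

\paragraph{Contributions}
\begin{enumerate}
\item \textbf{The exact limit of adaptation.} If $r<\rho^\star(\beta+\vartheta)$ or $r>\xi_\vartheta(\beta,s)$, the Bayes accuracy can be attained up to $o(1)$, uniformly in $G$. If $\rho^\star(\beta+\vartheta)<r<\xi_\vartheta(\beta,s)$, every classifier is at chance level for some $G$ on which the oracle is asymptotically perfect. This window opens at a critical value of $s$, which is positive exactly when $\vartheta>0$.

\item \textbf{A boundary with infinitely many phases.} We find the minimax boundary when $G$ has at most $p^a$ generic atoms, with unknown locations and weights. It is the binary boundary at $a=0$ and the spherical boundary for large $a$. In between, it is governed by small groups of features with a common pattern. Pooling $k$ such features divides the class-growth parameter by $k$, at the cost of a rarer signal.

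\item \textbf{A single optimal classifier.} Pooled Diversity Pursuit (PDP) attains both limits without knowing $G$, $\beta$, $r$ or $a$.
\end{enumerate}

\paragraph{Significance of the contributions compared to previous work.}
The binary boundaries, including polynomial sample sizes, are due to \cite{dj08,dj09,jin09,ipt}. The closest work is \cite{mk}, whose chi-square tail rates and boundary function we use. The effect of many classes on feature selection is also studied in \cite{ap}. Detection boundaries for general sparse mixtures are given in \cite{caiwu,kotekal}, and \cite{kotekal} points out the difficulty of adapting to an unknown multivariate alternative.

Empirical Bayes classifiers were developed in \cite{gp,dz}. The multivariate theory of the underlying mixture estimators gives squared Hellinger rates of about $(\log p)^d/p$ from $p$ observations in fixed dimension $d$ \cite{sg,wangli}. These rates are uninformative in our regime $d\asymp\log p$. Scanning sums of features appears in submatrix detection \cite{bi} and in sparse clustering \cite{jkw}, and recovery of many planted submatrices is characterized up to constants in \cite{chenxu}. To our knowledge, the adaptation window, the critical number of classes and the sequence of pooling boundaries are new.

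\paragraph{Analysis Overview}
For impossibility, we draw a random dictionary of patterns. Exchangeability and convexity reduce the posterior usefulness of a feature to a problem with one hidden pattern. Expanding its likelihood in the features that align strongly with that pattern produces one spherical problem for each group size $k$. For achievability, we select a maximal family of disjoint significant groups, which avoids analyzing the dependence between overlapping groups. Below the window, every $G$ can be approximated well enough by far fewer than $n$ atoms. A stability estimate for posterior moments then gives the Bayes accuracy.

\paragraph{Organization}
Section~\ref{sec:method} defines the classifier and Section~\ref{sec:model} the model. Section~\ref{sec:results} states the results. The Supplementary Material proves the theorems.

\section{Pooled Diversity Pursuit}\label{sec:method}

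The training set $\mathcal D$ has $n_c=n/C$ vectors in $\mathbb R^p$ from each class. We take the noise variance to be one; an unknown common variance is treated in Section~\ref{app:validation}. Write $L=\log p$ and $d=C-1$. Let $P$ be the projection of $\mathbb R^C$ onto $\mathcal V=\one^\perp$. Let $\mathbb S$ be the unit sphere of $\mathcal V$, and let $\Prob_0$ be the standard Gaussian law on $\mathcal V$, with density $\varphi$.

Split each class into one validation sample, $n_2=\lceil n_c/L\rceil$ estimation samples and $n_1=n_c-n_2-1$ screening samples. If $\hat\mu_{\cdot,j}$ is the vector of class sample means of feature $j$, put $W_j=\sqrt{n_c}\,P\hat\mu_{\cdot,j}$. Define $W_j'$ in the same way from the screening samples, with $n_1$ in place of $n_c$.

\subsection{Feature screening}

\textit{(i) Pooled screens.} For positive integers $k\le L$ and $t\le L^2$, say that a $k$-element set $T\subset[p]$ \emph{passes} if
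\[
\frac1k\Bigl\|\sum_{j\in T}W_j'\Bigr\|^2\ge t .
\]
Greedily choose disjoint passing sets until none remains, and select their union. For $k=1$ this thresholds the ANOVA numerator.

\textit{(ii) Directional HC screen.} Fix a $1/L$-net of $\mathbb S$ with at most $(3L)^d$ points. For $1\le J\le p$, net points $u_1,\dots,u_J$ and a positive integer $z\le L$, set
\[
\Omega=\bigcup_{m\le J}\{w:\langle u_m,w\rangle\ge z\},\qquad N(\Omega)=\#\{j:W_j'\in\Omega\},\qquad
\HC(\Omega)=\frac{N(\Omega)-p\,\Prob_0(\Omega)}{\sqrt{N(\Omega)}},
\]
with $\HC=0$ if $N=0$. Select the features in a region maximizing $\HC(\Omega)-L^2\sqrt J$.

Each screen defines a \emph{candidate}: the nearest-centroid rule on its selected features, with centroids computed from the estimation samples.

\subsection{Empirical Bayes rule and final classifier}

For a prior $\Pi$ on $\mathcal V$, let $f_\Pi=\Pi*\varphi$. Let $Q_{\Pi,c}(\cdot\mid w)$ be the mixture of $\mathcal N(\theta_c/\sqrt{n_c},1)$ over the posterior of $\theta\sim\Pi$ given $\theta+Z=w$, where $Z\sim\Prob_0$. Consider the priors
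\[
\Pi=(1-\epsilon')\delta_0+\frac{\epsilon'}J\sum_{m\le J}\delta_{t_m},\qquad \pen(\Pi)=JL^3 .
\]
Here $1\le J\le p$, $\epsilon'\in p^{-3}\mathbb Z\cap(0,1/2]$, and the $t_m$ lie in a $p^{-2}$-net, of size $e^{O(dL)}$, of the ball of radius $L$ in $\mathcal V$. Divide the features into two halves. On each half maximize $\sum_j\log f_\Pi(W_j)-2\pen(\Pi)$. Let $\hat\Pi_j$ be the maximizer on the half not containing $j$. The rule $\hE$ assigns a test vector $x$ to the class maximizing the density $\prod_jQ_{\hat\Pi_j,c}(x_j\mid W_j)$.

The classifier $\hP$ uses the first candidate that labels all $C$ validation samples correctly. If there is none, it uses $\hE$. Ties are broken in a fixed order throughout.

\section{Multiclass Rare-and-Weak Model with an Unknown Contrast Law}\label{sec:model}

\subsection{Data and calibration}

Samples from class $c$ are $\mathcal N(\mu_c,I_p)$. Independently for each feature $j$, the vector $\theta_j=\sqrt{n_c}\,(\mu_1^{(j)},\dots,\mu_C^{(j)})$ is zero with probability $1-\epsilon$. Otherwise the feature is useful, written $j\in\mathcal J$, and $\theta_j=RU_j$, where $U_j$ has law $G$ on $\mathbb S$. Thus the sufficient statistics are $W_j=\theta_j+Z_j$ with independent $Z_j\sim\Prob_0$. We assume
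\[
\epsilon=p^{-\beta},\qquad R^2=2rL,\qquad C\sim2sL,\qquad n=p^{\vartheta+o(1)},\qquad L=o(n),
\]
with fixed $r,s>0$, $0\le\vartheta<1$ and $(1-\vartheta)/2<\beta<1-\vartheta$. The model of \cite{mk} takes $G$ to be the uniform law $\omega$, and its achievability theorem has $\vartheta=0$.

\subsection{Contrast laws and regret}

Let $\mathcal G$ consist of all laws that separate each pair of classes:
\[
\E_G(U_c-U_{c'})^2\ge L^{-6}\qquad\text{for all }c\ne c'.
\]
For large $p$ this includes every exchangeable law, since the left side is then $2/d$.

Call $u\in\mathbb S$ \emph{generic} if $|u_c-u_{c'}|\ge L^{-3}$ for all $c\ne c'$. A one-dimensional projection of $\omega$ has density $O(\sqrt d)$, so the nongeneric patterns have $\omega$-measure $O(L^{-1/2})$. For $a\ge0$, let $\mathcal G_a\subset\mathcal G$ consist of the laws supported on at most $M=\lceil p^a\rceil$ generic patterns.

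Let $\Acc(\hat h,G)$ be the probability that $\hat h$ correctly labels a test sample from a uniformly chosen class. It averages over the means, the training set and the test sample. Define the oracle accuracy and the regret by
\[
\Acc^\star(G)=\sup_{\hat h}\Acc(\hat h,G),\qquad \Reg(\hat h)=\sup_{G\in\mathcal G}\{\Acc^\star(G)-\Acc(\hat h,G)\}.
\]

\section{Main Results: Limits of Adaptation and Optimality of PDP}\label{sec:results}

\subsection{The boundaries}

For $b>0$ and $y\ge1$, put $D(y)=s(y-1-\log y)$ and
\begin{gather*}
A(y)=1-b-r(y-1)^2-D(y),\qquad B(y)=1-ry^2-D(y)+s\log(1+ry/s),\\
V(b,r,s)=\max_{y\ge1}\min\{A(y),\,2A(y)-B(y)\}.
\end{gather*}
The terms containing $s$ are zero when $s=0$. At rarity $b$, a chi-square threshold indexed by $y$ selects about $p^{A}$ useful and $p^{B}$ null features. For $1/2<b<1$, the unique root in $r$ of $V=0$ is the boundary $\xi^\star(b,s)$ of \cite{mk}; see Lemma~\ref{lem:sign}. In particular $\xi^\star(b,0)=\rho^\star(b)$, where
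\[
\rho^\star(b)=\begin{cases}b-1/2,&1/2<b\le3/4,\\ (1-\sqrt{1-b})^2,&3/4<b<1.\end{cases}
\]
For $0\le t<1$ and $b>(1-t)/2$, define
\[
\xi_t(b,s)=(1-t)\,\xi^\star\Bigl(\frac b{1-t},\frac s{1-t}\Bigr)\quad\text{if }b+t<1,\qquad \xi_t(b,s)=\infty\quad\text{if }b+t>1 .
\]

\subsection{Impossibility inside the window}

\begin{theorem}[Adaptation fails inside the window]\label{thm:window}
If $\rho^\star(\beta+\vartheta)<r<\xi_\vartheta(\beta,s)$, there is an $a>\vartheta$ such that
\[
\inf_{G\in\mathcal G_a}\Acc^\star(G)\to1,\qquad \sup_{\hat h}\inf_{G\in\mathcal G_a}\Acc(\hat h,G)=\frac{1+o(1)}C .
\]
In particular $\inf_{\hat h}\Reg(\hat h)\to1$, even for classifiers that know $\beta$ and $r$.
\end{theorem}

\subsection{PDP matches the oracle outside the window}

\begin{theorem}[Bayes accuracy for every contrast law]\label{thm:adapt}
If $r<\rho^\star(\beta+\vartheta)$ or $r>\xi_\vartheta(\beta,s)$, then $\Reg(\hP)\to0$. In the first case the convergence is uniform over all laws on $\mathbb S$. In the second case $\inf_{G\in\mathcal G}\Acc(\hP,G)\to1$.
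\end{theorem}

The lower edge of the window has a simple explanation. With $p^a$ equally common patterns, each one is a signal of rarity $\beta+a$, and is undetectable when $r<\rho^\star(\beta+a)$. A barely undetectable pattern contributes about $1/n$ to the oracle's signal-to-noise ratio. Such patterns matter collectively once there are more than $n$ of them, that is, when $a>\vartheta$.

Together with Theorem~\ref{thm:pattern} at $a=0$ and Proposition~\ref{prop:lower}(a), these results give the following phase diagram.
\begin{center}
\begin{tabular}{lll}
\toprule
Signal strength & Oracle accuracy & Minimax regret\\
\midrule
$r<\xi_\vartheta(\beta,0)$ & chance for every $G$ & $\to0$\\
$\xi_\vartheta(\beta,0)<r<\min\{\rho^\star(\beta+\vartheta),\xi_\vartheta(\beta,s)\}$ & depends on $G$ & $\to0$\\
$\rho^\star(\beta+\vartheta)<r<\xi_\vartheta(\beta,s)$ & depends on $G$ & $\to1$\\
$r>\xi_\vartheta(\beta,s)$ & $\to1$ for every $G\in\mathcal G$ & $\to0$\\
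\bottomrule
\end{tabular}
\end{center}

\begin{corollary}[Critical number of classes]
Let $s_\star=\inf\{s>0:\xi_\vartheta(\beta,s)>\rho^\star(\beta+\vartheta)\}$. This number is finite, and it is positive if and only if $\vartheta>0$. If $s<s_\star$, then $\Reg(\hP)\to0$ for every $r>0$. If $s>s_\star$, the minimax regret tends to one on a nonempty interval of $r$.
\end{corollary}
\begin{proof}
By fact (F2) of Section~\ref{app:facts}, $\xi_\vartheta(\beta,s)$ increases strictly in $s$ from $\xi_\vartheta(\beta,0)$ to infinity. If $\vartheta=0$, then $\xi_\vartheta(\beta,0)=\rho^\star(\beta)$. If $\vartheta>0$, then $\beta/(1-\vartheta)<\beta+\vartheta$, so $\xi_\vartheta(\beta,0)<\rho^\star(\beta+\vartheta)$. Now apply Theorems~\ref{thm:window} and~\ref{thm:adapt}.
\end{proof}

\subsection{The boundary for shared patterns}

The next theorem shows what remains possible inside the window when the number of patterns is limited. Put $\beta_k=\beta+a-a/k$ for $k\in\{1,2,\dots,\infty\}$, and
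\[
\Xi=\begin{cases}
\min\{\xi_\vartheta(\beta,s),\ \xi_{\vartheta-a}(\beta+a,0)\},&a\le\vartheta,\\[3pt]
\displaystyle\inf_{1\le k\le\infty}\xi_{\vartheta/k}(\beta_k,\,s/k),&a>\vartheta.
\end{cases}
\]
When $a>\vartheta$, we assume $\beta_k+\vartheta/k\ne1$ for all $k\le\infty$. This excludes countably many $a$.

\begin{theorem}[Minimax boundary with $p^a$ patterns]\label{thm:pattern}
If $r<\Xi$, then
\[
\sup_{\hat h}\inf_{G\in\mathcal G_a}\Acc(\hat h,G)=\frac{1+o(1)}C .
\]
If $r>\Xi$, then $\inf_{G\in\mathcal G_a}\Acc(\hP,G)\to1$.
\end{theorem}

To interpret the $k$-th term, regard the roughly $p^k$ groups as features. With equal weights, a fraction $(p^k)^{-\beta_k}$ of them consist of useful features with one common pattern. Their statistics have noncentrality $2r\log p^k$, but only about $2(s/k)\log p^k$ degrees of freedom.

Take $\vartheta=0$. If $a<1-\beta$, then $\Xi\le\rho^\star(\beta+a)<1$ for every $s$, although $\xi^\star(\beta,s)$ is unbounded in $s$. If $a>2(1-\beta)$, only the first term is finite and $\Xi=\xi^\star(\beta,s)$. No finite group size can be dropped from the formula.

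\begin{corollary}[Infinitely many phases]
Let $\vartheta=0$. Every integer $k\ge1$ is the unique minimizer in the definition of $\Xi$ for some $(\beta,a,s)$.
\end{corollary}
\begin{proof}
Choose $\beta$ with $\rho^\star(\beta)>1-1/k$, and $a>1-\beta$ with $k<a/(\beta+a-1)<k+1$. The $i$-th term is finite exactly when $i\le k$. By (F2), it is asymptotic to $\sqrt{2s\rho^\star(\beta_i)/i}$ as $s\to\infty$. For $i<k$ we have $\rho^\star(\beta_i)/i>1/k>\rho^\star(\beta_k)/k$, so any large $s$ will do.
\end{proof}

\section{Conclusion}

Shared patterns can remove some or all of the multiclass penalty. The full gain available to an oracle can be learned below a critical number of classes. Above that number, it can be lost entirely in an explicit window of signal strengths. These results are asymptotic and do not cover the boundary curves themselves. They are also information-theoretic: a pooled screen with fixed $k$ takes polynomial time, but we make no such claim for the full classifier.

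\begin{thebibliography}{99}\small
\bibitem{ap} F. Abramovich and M. Pensky. Classification with many classes: Challenges and pluses. \emph{J. Multivariate Anal.}, 174, 2019.
\bibitem{bc} A. Barron and T. Cover. Minimum complexity density estimation. \emph{IEEE Trans. Inform. Theory}, 37, 1991.
\bibitem{bi} C. Butucea and Yu. Ingster. Detection of a sparse submatrix of a high-dimensional noisy matrix. \emph{Bernoulli}, 19, 2013.
\bibitem{caiwu} T. T. Cai and Y. Wu. Optimal detection for sparse mixtures. arXiv:1211.2265, 2012.
\bibitem{chenwu} J. Chen and Y. Wu. Sharp regret--Hellinger bounds for Gaussian empirical Bayes via polynomial approximation. arXiv:2605.02070, 2026.
\bibitem{chenxu} Y. Chen and J. Xu. Statistical-computational tradeoffs in planted problems and submatrix localization with a growing number of clusters and submatrices. arXiv:1402.1267, 2014.
\bibitem{dz} L. Dicker and S. D. Zhao. High-dimensional classification via nonparametric empirical Bayes and maximum likelihood inference. \emph{Biometrika}, 103, 2016.
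\bibitem{dj08} D. Donoho and J. Jin. Higher criticism thresholding: Optimal feature selection when useful features are rare and weak. \emph{PNAS}, 105, 2008.
\bibitem{dj09} D. Donoho and J. Jin. Feature selection by higher criticism thresholding achieves the optimal phase diagram. \emph{Phil. Trans. R. Soc. A}, 367, 2009.
\bibitem{gp} E. Greenshtein and J. Park. Application of non parametric empirical Bayes estimation to high dimensional classification. \emph{JMLR}, 10, 2009.
\bibitem{ipt} Yu. Ingster, C. Pouet and A. Tsybakov. Classification of sparse high-dimensional vectors. \emph{Phil. Trans. R. Soc. A}, 367, 2009.
\bibitem{jz} W. Jiang and C.-H. Zhang. General maximum likelihood empirical Bayes estimation of normal means. \emph{Ann. Statist.}, 37, 2009.
\bibitem{jin09} J. Jin. Impossibility of successful classification when useful features are rare and weak. \emph{PNAS}, 106, 2009.
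\bibitem{jkw} J. Jin, Z. T. Ke and W. Wang. Phase transitions for high dimensional clustering and related problems. \emph{Ann. Statist.}, 45, 2017.
\bibitem{kotekal} S. Kotekal. Statistical limits of sparse mixture detection. arXiv:2104.02507, 2021.
\bibitem{mk} G. Moryoussef and A. Kipnis. Multiclass classification with rare useful features: Fundamental limits and the optimality of diversity pursuit higher criticism thresholding. arXiv:2611.02255, 2026.
\bibitem{pisier} G. Pisier. Remarques sur un r\'esultat non publi\'e de B. Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}, 1980--81.
\bibitem{sg} S. Saha and A. Guntuboyina. On the nonparametric maximum likelihood estimator for Gaussian location mixture densities with application to Gaussian denoising. \emph{Ann. Statist.}, 48, 2020.
\bibitem{storey} J. Storey, J. Dai and J. Leek. The optimal discovery procedure for large-scale significance testing, with applications to comparative microarray experiments. \emph{Biostatistics}, 8, 2007.
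\bibitem{urbut} S. Urbut, G. Wang, P. Carbonetto and M. Stephens. Flexible statistical methods for estimating and testing effects in genomic studies with multiple conditions. \emph{Nature Genetics}, 51, 2019.
\bibitem{wangli} X. Wang and Z. Li. Sharp Hellinger risk of the multivariate Gaussian NPMLE. arXiv:2611.31728, 2026.
\end{thebibliography}

\clearpage
\appendix
\section*{Supplementary Material}

\section{Notation and auxiliary facts}\label{app:facts}

Constants $K$ may change between lines and depend on fixed parameters, but not on $p$ or $G$. All $o(1)$ terms are uniform in $G$, and ``with high probability'' means with probability $1-o(1)$. Under $\E_0$, all Gaussian arguments are independent with law $\Prob_0$. We write $H^2(f,g)=\int(\sqrt f-\sqrt g)^2$ and $\psi(z)=\min(z,z^2)$ for $z\ge0$. Define
\[
\ell_u(w)=e^{R\langle u,w\rangle-R^2/2},\qquad \ell_G=\int\ell_u\,dG(u),\qquad \bar\ell_k(w_1,\dots,w_k)=\int\prod_{i\le k}\ell_u(w_i)\,d\omega(u).
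\]
The tail estimates below use only $R^2\sim2rL$. They therefore also apply after adding or removing $o(n_c)$ samples per class.

Given $a\ge0$, put $\lambda=1-\beta-a$ and, for $k\ge1$,
\begin{align*}
A_0(y)&=\lambda-r(y-1)^2,& B_0(y)&=1-ry^2,\\
A_k(y)&=a+kA_0(y)-D(y),& B_k(y)&=kB_0(y)-D(y)+s\log(1+kry/s).
\end{align*}
For $k\ge0$ let $v_k=\min(A_k,2A_k-B_k)$ and $V_k=\max_{y\ge1}v_k(y)$. Then
\begin{equation}\label{eq:Vk}
V_0=V(\beta+a,r,0),\qquad V_k=k\,V(\beta_k,r,s/k)\quad(k\ge1).
\end{equation}
In particular $V_1=V(\beta,r,s)$ does not depend on $a$.

We use two results from \cite{mk}, rewritten in terms of $y$.

\medskip\noindent\textbf{(F1)} \cite[Supplement E]{mk}. For fixed $k\ge1$ and $y\ge1$, and $t_k(y)=2(sy+kry^2)L$,
\[
\Prob\{\chi_d^2\ge t_k(y)\}=p^{B_k(y)-k+o(1)},\qquad
\Prob\{\chi_d^2(kR^2)\ge t_k(y)\}=p^{-kr(y-1)^2-D(y)+o(1)}.
\]
Also $\Prob\{\chi^2_{d-1}\ge2syL\}=p^{-D(y)+o(1)}$. The rates are continuous, so rounding a threshold does not change them.

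\medskip\noindent\textbf{(F2)} \cite[Supplement H]{mk}. Let $1/2<b<1$ and $s\ge0$. Set $\Psi(q)=0$ for $q\le1-B(1)$ and $\Psi(1-B(y))=1-b-A(y)$ for $y\ge1$. Then
\[
E^\star=\max_{0\le q\le1}\{1/2-b+q/2-\Psi(q)\}
\]
has the sign of $r-\xi^\star(b,s)$. The function $\xi^\star(b,s)$ is strictly increasing in $s$. It equals $\rho^\star(b)$ at $s=0$, is continuous there, and is asymptotic to $\sqrt{2s\rho^\star(b)}$ as $s\to\infty$.

\begin{lemma}[Exponents and boundaries]\label{lem:sign}
Wherever $\xi_t(b,s)$ is defined, $V(b,r,s)-t$ has the sign of $r-\xi_t(b,s)$.
\end{lemma}
\begin{proof}
If $b+t>1$, then $V\le1-b<t$. Otherwise the identity
\[
V(b,r,s)-t=(1-t)V\Bigl(\frac b{1-t},\frac r{1-t},\frac s{1-t}\Bigr)
\]
reduces the claim to $t=0$. Both $A$ and $B$ decrease strictly in $y$. If $B(1)\le0$, then $V=E^\star=1-b$. If $B(1)>0$, let $B(\bar y)=0$, so that $E^\star=\max_{1\le y\le\bar y}(A-B/2)$. On $[1,\bar y]$, the function $\min(A,2A-B)$ has the sign of $A-B/2$. Beyond $\bar y$ it is less than $A(\bar y)\le E^\star$. Hence $V$ and $E^\star$ have the same sign.
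\end{proof}

\begin{lemma}[Truncated moments]\label{lem:mom}
If $\eta=p^{-\beta-a+o(1)}$, then for fixed $k\ge1$,
\[
p^k\,\E_0\psi(M\eta^k\bar\ell_k)\le p^{V_k+o(1)},\qquad S:=p\,\E_0\psi(\eta\ell_u)\le p^{V_0+o(1)} .
\]
\end{lemma}
\begin{proof}
Let $\Prob_1$ have density $\bar\ell_k$ relative to the null law. The statistic $T=\|\sum_iw_i\|^2/k$ is $\chi_d^2$ under the null and $\chi_d^2(kR^2)$ under $\Prob_1$. By symmetry of $\omega$, $\bar\ell_k$ is an increasing function of $T$. Thus $\bar\ell_k\le\Prob_1(T\ge t)/\Prob_0(T\ge t)$ on $\{T\le t\}$.

The quantity to bound equals $p^kM\eta^k\,\E_1\min(1,M\eta^k\bar\ell_k)$. By (F1), the event $t_k(y)\le T\le t_k(y')$ contributes at most
\[
p^{A_k(y)+\min\{0,A_k(y')-B_k(y')\}+o(1)}.
\]
The event $T\le t_k(1)$ contributes at most $p^{v_k(1)+o(1)}$. The event $T\ge t_k(y)$ contributes at most $p^{A_k(y)+o(1)}$, which is negligible for large fixed $y$. Sum over a finite grid and let its mesh tend to zero. The second bound follows in the same way from Gaussian tails, using $T=\langle u,w\rangle$ and thresholds $yR$.
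\end{proof}

\section{Boundary optimization}

The next lemma shows that pooling improves on single features only at thresholds where a typical pattern has at most $p^{o(1)}$ strongly aligned features. It is needed for both the window and the pooled screens.

\begin{lemma}\label{lem:calc}
Suppose $V_0\le0$ and $V_1<a$, and let $k\ge2$. If $v_k(y)>V_1$, then $A_0(y)\le V_0$. Consequently $V_k\le\max(V_1,a+kV_0)$.
\end{lemma}
\begin{proof}
The consequence follows from $v_k\le A_k\le a+kA_0$. For $0\le\alpha\le1$ put $F_k^\alpha=(1+\alpha)A_k-\alpha B_k$. Then $v_k=\min_\alpha F_k^\alpha$, and the definitions give
\begin{equation}\label{eq:F}
F_k^\alpha\le F_1^\alpha+(k-1)F_0^\alpha .
\end{equation}
Assume $A_0(y)>V_0$; we show that $v_k(y)\le V_1$. The definition of $V_0$ forces $F_0^1(y)\le0$. If also $A_0(y)\le0$, then $F_0^\alpha(y)\le0$ for every $\alpha$, and \eqref{eq:F} gives $v_k(y)\le v_1(y)$.

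Now suppose $A_0(y)>0$. Then $\lambda>0$ and $y<y_0:=1+\sqrt{\lambda/r}$. Since $V_0\le0$, we have $B_0\ge2A_0>0$ on $[1,y_0)$, so $ry_0^2\le1$. Therefore $B_0(y)\ge r(y_0^2-y^2)$, while $A_0(y)=r(y_0-y)(y_0+y-2)$. It follows that
\[
F_0^\alpha(y)\le r(y_0-y)(y_0+y-2-2\alpha).
\]
Thus $F_0^\alpha(y)\le0$ whenever $\alpha=1$ or $\alpha\ge\sqrt{\lambda/r}$. By \eqref{eq:F}, it suffices to find such an $\alpha\in[0,1]$ with $\max F_1^\alpha\le V_1$.

Differentiation gives
\[
(F_1^\alpha)'(z)=\Bigl(2r+\frac sz\Bigr)\Bigl(\frac{\alpha rz}{s+rz}-(z-1)\Bigr).
\]
Hence $F_1^\alpha$ is maximized where $\alpha$ equals the increasing function $\alpha(z)=(z-1)(1+s/(rz))$. Let $z_\dagger\in(1,2)$ solve $\alpha(z_\dagger)=1$. If $A_1(z_\dagger)\le B_1(z_\dagger)$, then $\max F_1^1=v_1(z_\dagger)\le V_1$, and we take $\alpha=1$.

Otherwise, note that $A_1(1)=a+\lambda>V_1$ forces $A_1(1)<B_1(1)$. So $A_1(z)=B_1(z)$ for some $z\in(1,z_\dagger)$. For $\alpha=\alpha(z)$ we get $\max F_1^\alpha=A_1(z)=v_1(z)\le V_1<a$. The inequality $A_1(z)<a$, together with $z<2$, yields
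\[
\lambda<r(z-1)^2+D(z)\le r(z-1)^2\Bigl(1+\frac s{2r}\Bigr)\le r\alpha^2 .
\]
This $\alpha$ has the required properties.
\end{proof}

\section{Impossibility for random dictionaries}

\subsection{Reduction to posterior usefulness}

In this section $G$ may be random. Let $\mathcal D^+$ be the training set with one additional sample from each class, and put $\pi=\Prob(1\in\mathcal J\mid\mathcal D^+)$.

\begin{lemma}\label{lem:chance}
Every classifier satisfies $\E\,\Acc(\hat h,G)\le1/C+(p^{1-\vartheta+o(1)}\,\E\pi^2)^{1/2}$.
\end{lemma}
\begin{proof}
Let $X$ be the additional sample from class $c$, and let $\pi_j=\Prob(j\in\mathcal J\mid\mathcal D,X_{<j})$. Given $(\mathcal D,X_{<j})$, the coordinate $X_j$ has law $(1-\pi_j)\mathcal N(0,1)+\pi_jF$. Here $F$ is a mixture of unit-variance Gaussians with means bounded in absolute value by $R/\sqrt{n_c}$. The chi-square divergence of this conditional law from $\mathcal N(0,1)$ is at most $\pi_j^2(e^{R^2/n_c}-1)$.

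Since $n_c\to\infty$, we have $R^2/n_c=o(L)$ and $e^{R^2/n_c}-1\le p^{-\vartheta+o(1)}$. Jensen's inequality and exchangeability of the features give $\E\pi_j^2\le\E\pi^2$. By the chain rule,
\[
\E\,\KL\bigl(\mathrm{Law}(X\mid\mathcal D)\,\|\,\mathcal N(0,I_p)\bigr)\le p^{1-\vartheta+o(1)}\,\E\pi^2 .
\]
Replacing the test vector by independent noise gives accuracy $1/C$. Pinsker's inequality finishes the proof.
\end{proof}

\subsection{The pooling expansion}

Let $\nu$ be $\omega$ conditioned on the generic patterns, so that $\nu\le2\omega$ for large $p$. The \emph{random dictionary} is $G=M^{-1}\sum_m\delta_{u_m}$, with $u_1,\dots,u_M$ independent draws from $\nu$. It always belongs to $\mathcal G_a$.

\begin{proposition}\label{prop:lower}
\begin{enumerate}
\item[(a)] For deterministic $G$, $p\,\E\pi^2\le p^{V(\beta,r,0)+o(1)}$. For $G=\omega$, $p\,\E\pi^2\le p^{V_1+o(1)}$.
\item[(b)] For the random dictionary, $p\,\E\pi^2\le p^{\max(V_1,a+V_0)+o(1)}$.
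\item[(c)] For the random dictionary with $V_0<0$, there is a fixed $k_0$ such that
\[
p\,\E\pi^2\le p^{\max_{1\le k\le k_0}V_k+o(1)}+p^{-1/2}.
\]
\end{enumerate}
\end{proposition}
\begin{proof}
Here $W_j$ and $R$ refer to $\mathcal D^+$. Define the random function $\hat\ell(w)=\E[\ell_G(w)\mid W_2,\dots,W_p]$. Given $W_2,\dots,W_p$, the density of $W_1$ is $(1-\epsilon+\epsilon\hat\ell)\varphi$. Bayes' formula gives
\begin{equation}\label{eq:pi}
\E\pi^2=\E\int\tilde\psi(\epsilon\hat\ell)\,\varphi,\qquad \tilde\psi(z)=\frac{z^2}{1-\epsilon+z}.
\end{equation}
The function $\tilde\psi$ is convex, and $\psi/2\le\tilde\psi\le2\psi$ for large $p$. Part (a) follows from Lemma~\ref{lem:mom} with $a=0$, using Jensen's inequality for general $G$ and $\ell_\omega=\bar\ell_1$ for $G=\omega$.

For (b), Jensen's inequality lets us replace $\hat\ell$ by $\ell_G$. For fixed $w$, the variables $z_m=\epsilon\ell_{u_m}(w)/M$ are independent and identically distributed. Hence
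\[
\E\psi\Bigl(\sum_mz_m\Bigr)=M\,\E\Bigl[z_1\min\Bigl(1,z_1+\sum_{m\ge2}z_m\Bigr)\Bigr]\le M\,\E\psi(z_1)+\psi(M\,\E z_1).
\]
Since $M\,\E z_1\le2\epsilon\bar\ell_1(w)$, integration and Lemma~\ref{lem:mom} prove (b). We prove (c) in four steps.

\medskip\noindent\emph{Step 1: reduction to one pattern.}
The patterns $u_m$ are exchangeable given the data, so $\hat\ell(w)=\E[\ell_{u_1}(w)\mid W_2,\dots,W_p]$. Reveal which of the features $2,\dots,p$ are useful with a pattern index $m\ge2$. By convexity this can only increase \eqref{eq:pi}. The revealed features carry no information about $u_1$. Let $\mathcal I$ be the set of remaining indices in $\{2,\dots,p\}$. Given $\mathcal I$ and $u_1$, these features are independent with density $(1-\eta+\eta\ell_{u_1})\varphi$, where $\eta=(\epsilon/M)/(1-\epsilon+\epsilon/M)$. Put
\[
\Lambda_u=\prod_{j\in\mathcal I}(1-\eta+\eta\ell_u(W_j)),\qquad \Lambda=\int\Lambda_u\,d\nu(u),\qquad \Gamma=\epsilon\int\ell_u(W_1)\Lambda_u\,d\nu(u).
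\]
A change of measure gives $\E\pi^2\le2\max_{\mathcal I}\E_0[\Lambda\psi(\Gamma/\Lambda)]$. The bounds below are uniform in $\mathcal I$. By Lemma~\ref{lem:mom}, $S\le p^{V_0/2}\le1$ for large $p$.

\medskip\noindent\emph{Step 2: removing the denominator.}
For fixed $q>0$ and $z\ge-1/2$, we have $(1+z)^{-q}\le1-qz+K_q\psi(|z|)$. Apply this to the centered variable $z=\eta(\ell_u-1)$. Here $\psi(|z|)\le\psi(\eta\ell_u)+\psi(\eta)$, and convexity of $\tilde\psi$ gives $\psi(\eta)\le4S/p$. Thus $\E_0\Lambda_u^{-q}$ is bounded. By Jensen's inequality, so is $\E_0\Lambda^{-q}$.

Fix $0<\delta<1/4$. Taking $q$ large gives $\Prob_0(\Lambda<p^{-\delta})\le p^{-2}$. Now $\Lambda\psi(\Gamma/\Lambda)=\min(\Gamma,\Gamma^2/\Lambda)$, and integrating $\Gamma$ over $W_1$ gives $\epsilon\Lambda$. Therefore
\begin{equation}\label{eq:denom}
\E_0[\Lambda\psi(\Gamma/\Lambda)]\le p^\delta\,\E_0\psi(\Gamma)+p^{-2}.
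\end{equation}

\medskip\noindent\emph{Step 3: expansion.}
Write $1-\eta+\eta\ell_u=\ell_u^++\ell_u^-$, where $\ell_u^+=\eta\ell_u\one\{\eta\ell_u>1\}$. Then
\begin{equation}\label{eq:pm}
\E_0\ell_u^+\le S/p,\qquad 0\le\ell_u^-\le2,\qquad \E_0\ell_u^-\le1,\qquad \E_0[\ell_u^-\ell_{u'}^-]\le1+S/p .
\end{equation}
The last bound follows from $\mathrm{Var}_0(\ell_u^-)\le S/p$ and Cauchy--Schwarz. Expand $\Gamma=\sum_{T\subset\mathcal I}\Gamma_T$, where
\[
\Gamma_T=\epsilon\int\ell_u(W_1)\prod_{j\in T}\ell_u^+(W_j)\prod_{j\in\mathcal I\setminus T}\ell_u^-(W_j)\,d\nu(u).
\]
For a large fixed $k_0$, the terms with $|T|\ge k_0$ have total expectation at most $\sum_{k\ge k_0}S^k\le p^{-2}$. Since $\psi(z_1+\dots+z_m)\le m^2\sum_i\psi(z_i)$,
\begin{equation}\label{eq:expand}
\E_0\psi(\Gamma)\le K\sum_{k<k_0}\E_0\psi\Bigl(\sum_{|T|=k}\Gamma_T\Bigr)+Kp^{-2}.
\end{equation}

\medskip\noindent\emph{Step 4: overlaps.}
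Fix $k<k_0$, and let $T,T'$ range over sets of size $k$. Subadditivity of $\min(1,\cdot)$ gives
\[
\psi\Bigl(\sum_T\Gamma_T\Bigr)\le\sum_T\sum_{I\subset T}\Gamma_T\min\Bigl(1,\sum_{T':\,T'\cap T=I}\Gamma_{T'}\Bigr).
\]
Fix $I\subset T$ with $|I|=i$. Condition on $W_1$ and $W_I=(W_j)_{j\in I}$, and set
\[
\Upsilon_I=\epsilon\int\ell_u(W_1)\prod_{j\in I}\ell_u^+(W_j)\,d\nu(u)\le2M\eta^{i+1}\bar\ell_{i+1}(W_1,W_I).
\]
By \eqref{eq:pm} and $S\le1$, whenever $T'\cap T=I$,
\[
\E_0[\Gamma_T\mid W_1,W_I]\le p^{i-k}\Upsilon_I,\qquad
\E_0[\Gamma_T\Gamma_{T'}\mid W_1,W_I]\le e\,(2/p)^{2(k-i)}\Upsilon_I^2 .
\]
There are at most $p^{k-i}$ such sets $T'$. Bounding the minimum by each of its two arguments shows that the $(T,I)$ term has conditional expectation at most $Kp^{i-k}\psi(\Upsilon_I)$. There are at most $(2p)^k$ pairs $(T,I)$. Lemma~\ref{lem:mom} therefore gives
\[
p\,\E_0\psi\Bigl(\sum_{|T|=k}\Gamma_T\Bigr)\le K\sum_{i=0}^kp^{i+1}\,\E_0\psi(M\eta^{i+1}\bar\ell_{i+1})\le\sum_{i=0}^kp^{V_{i+1}+o(1)} .
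\]
Combine this with \eqref{eq:denom} and \eqref{eq:expand}. Since $\delta$ is arbitrarily small, (c) follows.
\end{proof}

\section{Analysis of the screens}

\subsection{From selected features to accuracy}

For a set $\hat{\mathcal J}$ chosen from the screening samples, write
\[
N=|\hat{\mathcal J}|,\qquad \TP=|\hat{\mathcal J}\cap\mathcal J|,\qquad \Delta_{cc'}=\sum_{j\in\hat{\mathcal J}}(\theta_{j,c}-\theta_{j,c'})^2 .
\]
Call the screen \emph{good} if, for some fixed $\delta>0$, with high probability $N\ge1$ and $\min_{c\ne c'}\Delta_{cc'}^2/N\ge p^{\vartheta+\delta}$. For $G\in\mathcal G_a$ we have $\Delta_{cc'}\ge R^2L^{-6}\,\TP$, so a bound of this form on $\TP^2/N$ suffices.

\begin{lemma}\label{lem:centroid}
With high probability, the nearest-centroid rule of a good screen correctly labels the test sample and all validation samples.
\end{lemma}
\begin{proof}
Condition on the means and the screening samples, and restrict all vectors to $\hat{\mathcal J}$. Let $\tilde\mu_c$ be the estimated centroids and $\zeta=\mu_c-\mu_{c'}$. A new sample $X$ from class $c$ is closer to $\tilde\mu_c$ than to $\tilde\mu_{c'}$ when
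\[
\bigl\langle\tilde\mu_c-\tilde\mu_{c'},\ X-(\tilde\mu_c+\tilde\mu_{c'})/2\bigr\rangle>0 .
\]
The two factors are independent Gaussian vectors. Their inner product has mean $\|\zeta\|^2/2$ and variance at most $2\|\zeta\|^2+3N/n_2$. Also $\|\zeta\|^2=\Delta_{cc'}/n_c$ and $\Delta_{cc'}\le2R^2N$. Chebyshev's inequality bounds the failure probability by $KLn_cN/\Delta_{cc'}^2$. On the event defining a good screen this is at most $p^{-\delta+o(1)}$. Take a union bound over the $O(L^2)$ comparisons.
\end{proof}

\subsection{Three ways to obtain a good screen}

\begin{proposition}\label{prop:screen}
One of the screens in Section~\ref{sec:method} is good in each of the following cases:
\begin{enumerate}
\item[(a)] $G\in\mathcal G$ and $V_1>\vartheta$;
\item[(b)] $G\in\mathcal G_a$, $V_0\le0$, $V_1\le\vartheta<a$, and $V_k>\vartheta$ for some finite $k\ge2$;
\item[(c)] $G\in\mathcal G_a$, $V_0>0$ and $a+V_0>\vartheta$.
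\end{enumerate}
Moreover, if $a+V_0>\vartheta$, then $\inf_{G\in\mathcal G_a}\Acc^\star(G)\to1$, whatever the sign of $V_0$.
\end{proposition}
\begin{proof}
\emph{(a)} Choose $y$ with $v_1(y)=V_1$, and use $k=1$ and $t=\lfloor t_1(y)\rfloor$. The selection probability of a useful feature does not depend on its pattern. By (F1), each $\Delta_{cc'}$ has mean at least $p^{A_1(y)-o(1)}$, and it is a sum of independent terms in $[0,2R^2]$. Since $A_1(y)>0$, Chebyshev's inequality shows that all these sums exceed half their means with high probability. Markov's inequality gives $N\le p^{\max(A_1(y),B_1(y))+o(1)}$. Hence $\min\Delta_{cc'}^2/N\ge p^{V_1-o(1)}$.

\medskip\noindent\emph{(b)} Choose $y$ with $v_k(y)=V_k$, and use $t=\lfloor t_k(y)\rfloor$. Lemma~\ref{lem:calc} gives $A_0(y)\le0$. If $G$ has weights $g_m$, then $\sum_m\lfloor2Mg_m\rfloor\ge M$. We can thus split off $M$ pieces of $G$, each of mass $1/(2M)$ and concentrated on one pattern. Generate each useful feature by first choosing a piece or the remainder.

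Call a feature with pattern $u$ \emph{aligned} if $\langle u,W_j'\rangle\ge y\sqrt{2rL}$. The number of aligned features in a piece is binomial with mean $p^{A_0(y)+o(1)}$. Since $A_0(y)\le0$, it is at least $k$ with probability at least $p^{kA_0(y)-o(1)}$. Take the first $k$ such features. Their components orthogonal to $u$ are still independent standard Gaussians. By (F1), with probability $p^{-D(y)+o(1)}$ these components contribute at least $2syL$ to the pooled statistic. The component along $u$ contributes at least $2kry^2L$, so the group then passes.

The expected number of pieces that yield a passing group in this way is at least $p^{A_k(y)-o(1)}$. The corresponding events have nonpositive pairwise covariances. Indeed, the aligned counts are multinomial, and given the counts the orthogonal events are independent with a common probability. As $A_k(y)>0$, with high probability there are at least $p^{A_k(y)-o(1)}$ disjoint passing groups of useful features.

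By maximality, the selected set meets every one of these groups. Hence $\TP\ge p^{A_k(y)-o(1)}$. Let $N_0$ count the passing groups made entirely of null features. By (F1) and Markov's inequality, $N_0\le p^{B_k(y)+o(1)}$ with high probability. Each chosen group either contains a useful feature or is counted in $N_0$, so $N\le k(\TP+N_0)$. Therefore $\TP^2/N\ge p^{V_k-o(1)}$.

\medskip\noindent\emph{The oracle claim.} Choose $y$ with $v_0(y)=V_0$. Form $\Omega_\star$ from the net points nearest to the atoms of $G$, with $z=\lfloor y\sqrt{2rL}\rfloor$. Let $\mathsf T$ be the expected number of useful features in $\Omega_\star$, and let $\mathsf F=p\,\Prob_0(\Omega_\star)$. Gaussian tails and a union bound give $\mathsf T\ge p^{a+A_0(y)-o(1)}$ and $\mathsf F\le p^{a+B_0(y)+o(1)}$. Thus
\begin{equation}\label{eq:TF}
\frac{\mathsf T^2}{\mathsf T+\mathsf F}\ge p^{a+V_0-o(1)} .
\end{equation}
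If $a+V_0>\vartheta$, binomial concentration shows that selecting the features in $\Omega_\star$ is a good screen. The oracle can use it, so Lemma~\ref{lem:centroid} proves the claim.

\medskip\noindent\emph{(c)} Since $V_0>0$, we have $a<1$, and $\Omega_\star$ is among the regions scanned. The count $N(\Omega_\star)$ is binomial with mean $\mathsf T+(1-\epsilon)\mathsf F$. By $2\beta+\vartheta>1$ and \eqref{eq:TF},
\[
(\epsilon\mathsf F)^2\le p\epsilon^2\mathsf F\le p^\vartheta\mathsf F=o(\mathsf T^2).
\]
Hence $\HC(\Omega_\star)^2\ge p^{a+V_0-o(1)}\gg L^4M$ with high probability. The maximizing region $\hat\Omega$, with $\hat J$ directions, then satisfies $\HC(\hat\Omega)^2\ge p^{a+V_0-o(1)}$ and $\HC(\hat\Omega)\ge L^2\sqrt{\hat J}$.

There are at most $L(3L)^{dJ}$ regions with $J$ directions. By Bernstein's inequality and a union bound, with high probability every scanned region contains at most
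\[
p\,\Prob_0(\Omega)+\sqrt{2p\,\Prob_0(\Omega)JL^2}+JL^2
\]
null features. At $\hat\Omega$ we have $p\,\Prob_0(\hat\Omega)\le N$ and $N\ge\HC(\hat\Omega)^2\ge\hat JL^4$. Consequently
\[
\TP/\sqrt N\ge\HC(\hat\Omega)-2L\sqrt{\hat J}\ge\HC(\hat\Omega)/2,
\]
and the screen is good.
\end{proof}

\subsection{Validation and unknown variance}\label{app:validation}

\begin{lemma}\label{lem:valid}
For every $G$, $\Acc(\hP,G)\ge\Acc(\hE,G)-o(1)$. If one of the screens is good, then $\Acc(\hP,G)\to1$.
\end{lemma}
\begin{proof}
Condition on the means and on the screening and estimation samples. A candidate with classwise errors $e_c$ passes validation with probability $\prod_c(1-e_c)\le\exp(-\sum_ce_c)$. There are at most $L^3+1$ candidates. So with high probability no candidate with average error above $L^{-1/2}$ passes. Hence the probability that a candidate is used and mislabels the test sample is $o(1)$. This proves the first claim. If a screen is good, Lemma~\ref{lem:centroid} shows that some candidate passes with high probability.
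\end{proof}

If the common noise variance $\sigma^2$ is unknown, divide the data by the pooled within-class standard deviation $\hat\sigma$ of the screening samples. Then $\hat\sigma/\sigma=1+O_\Prob((pn)^{-1/2})$. This estimate is independent of the class means of the three subsamples and of the test vector, which are all that $\hP$ uses. After standardization, these form $O(pL)$ independent Gaussian coordinates given the true means, with total squared mean $O(pL)$. Using $\hat\sigma$ in place of $\sigma$ changes their law by relative entropy $O_\Prob(L/n)=o_\Prob(1)$. All guarantees for $\hP$ therefore persist.

\section{Analysis of the empirical Bayes rule}

In this section $\vartheta>0$ and $r<\rho^\star(\beta+\vartheta)$. By Lemma~\ref{lem:sign} and continuity of $V$, we can fix $a\in(0,\vartheta)$ with $V_0<0$. Let $G$ be any law on $\mathbb S$, let $\Pi$ be the law of $\theta_j$, and put $f=f_\Pi$.

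\subsection{Estimating the mixture}

The next proof combines Maurey's sampling argument \cite{pisier} with the penalized likelihood method of \cite{bc}.

\begin{lemma}\label{lem:hell}
For each $j$, $\E H^2(f,f_{\hat\Pi_j})\le p^{a-1+o(1)}$.
\end{lemma}
\begin{proof}
Draw $u_1,\dots,u_M$ independently from $G$. Put $z_m=\epsilon\ell_{u_m}/M$ and $f'=(1-\epsilon+\sum_mz_m)\varphi$. Both $f/\varphi$ and $f'/\varphi$ are at least $1/2$, so
\[
H^2(f,f')\le\int\psi\Bigl(\Bigl|\sum_m(z_m-\E z_m)\Bigr|\Bigr)\varphi .
\]
Split $z_m$ according to whether $z_m\le1$, and use $\psi(|x+x'|)\le2x^2+2|x'|$. The expected right side is at most $4M\,\E_0\psi(\epsilon\ell_u/M)$. By Lemma~\ref{lem:mom}, this is at most $4M/p$ for large $p$. Fix a realization with $H^2(f,f')\le4M/p$.

We have $\log(f/f')\le\log2+R\|w\|$ and $x\log x-x+1\le K(1+\log_+x)(\sqrt x-1)^2$. The region $\|w\|>2L$ has mass $e^{-L^2/K}$ or less under $f$ and $f'$, also with polynomial weights. It follows that $\KL(f\|f')\le p^{a-1+o(1)}$. Rounding $\epsilon$ and the atoms to their grids changes $\log f'$ by at most $Kp^{-2}(L+\|w\|)$. So some admissible prior $\Pi'$ satisfies
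\[
2\pen(\Pi')+p\,\KL(f\|f_{\Pi'})\le p^{a+o(1)} .
\]

Consider a half with $p'$ features, and write $g=f_{\Pi''}$ for an admissible $\Pi''$. For large $p$, $\sum_{\Pi''}e^{-\pen(\Pi'')}\le1$. Hence
\[
\E\sum_{\Pi''}e^{-\pen(\Pi'')}\,\frac{\prod_j\sqrt{g(W_j)/f(W_j)}}{(1-H^2(f,g)/2)^{p'}}\le1 .
\]
Keep only the term of the maximizer $\hat\Pi$ and apply Jensen's inequality to its logarithm. This gives
\[
p'\,\E H^2(f,f_{\hat\Pi})\le\E\Bigl[2\pen(\hat\Pi)+\sum_j\log\frac{f(W_j)}{f_{\hat\Pi}(W_j)}\Bigr]\le2\pen(\Pi')+p'\,\KL(f\|f_{\Pi'}).\qedhere
\]
\end{proof}

\subsection{Stability of the predictive law}

Posterior means are controlled by Hellinger distance in \cite{jz,sg,chenwu}. We need a version for the whole predictive law in growing dimension.

\begin{lemma}\label{lem:stable}
Fix $\delta>0$. For all large $p$, all classes $c$ and all priors $\Pi,\Pi'$ on the ball of radius $L$,
\[
\int H^2\bigl(Q_{\Pi,c}(\cdot\mid w),Q_{\Pi',c}(\cdot\mid w)\bigr)f_\Pi(w)\,dw\le p^{-\vartheta+\delta}\bigl(H^2(f_\Pi,f_{\Pi'})+1/p\bigr).
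\]
\end{lemma}
\begin{proof}
There is a unit vector $v\in\mathcal V$ with $\theta_c=\sqrt{1-1/C}\,\langle v,\theta\rangle$ on $\mathcal V$. Let $m_i(w)$ be the $i$-th posterior moment of $\langle v,\theta\rangle$ under $\Pi$. Primes denote the same objects under $\Pi'$. Fix an integer $I$ such that $(L^2/n_c)^I\le p^{-2}$ for large $p$.

The density of $Q_{\Pi,c}$ relative to $\mathcal N(0,1)$ is a posterior average of $e^{x\mu-\mu^2/2}$, with $|\mu|\le L/\sqrt{n_c}\le1$. It is therefore at least $e^{-|x|-1}$. Expand $e^{x\mu-\mu^2/2}$ in $\mu$ through order $I-1$. The coefficients are polynomials in $x$, and the remainder is at most $K|\mu|^I(1+|x|)^Ie^{|x|}$. Integrating over $x$ gives
\begin{equation}\label{eq:taylor}
H^2(Q_{\Pi,c},Q_{\Pi',c})\le K\sum_{i=1}^{I-1}n_c^{-i}(m_i-m_i')^2+Kp^{-2}.
\end{equation}

Let $\partial$ denote differentiation in the direction $v$. Put $g=\sqrt{f_\Pi}$ and $\gamma_i=\partial^ig/g$. The derivatives $\partial^i\log(f_\Pi/\varphi)$ are the posterior cumulants of $\langle v,\theta\rangle$. So $\gamma_i$ is a polynomial in $\langle v,w\rangle,m_1,\dots,m_i$, and conversely $m_i$ is a polynomial in $\langle v,w\rangle,\gamma_1,\dots,\gamma_i$. These polynomials depend only on $i$. In particular, for fixed $i$ we have $|\gamma_i|\le(L+\|w\|)^K$ and $\|\partial^ig\|_2\le L^K$.

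Let $h=\|g-g'\|_2=H(f_\Pi,f_{\Pi'})$. For fixed $q>i$, Plancherel's identity and H\"older's inequality give
\[
\|\partial^i(g-g')\|_2^2\le h^{2(1-i/q)}\,\|\partial^q(g-g')\|_2^{2i/q}\le L^Kp^{i/q}(h^2+1/p).
\]
Moreover, $g(\gamma_i-\gamma_i')=\partial^i(g-g')-(g-g')\gamma_i'$. On $\|w\|\le2L$, we have $|\gamma_i'|\le L^K$ and $|m_i-m_i'|\le L^K\sum_{l\le i}|\gamma_l-\gamma_l'|$. The complement contributes at most $e^{-L^2/K}$ to the next integral. Thus
\[
\int(m_i-m_i')^2f_\Pi\le L^Kp^{i/q}(h^2+1/p).
\]
Choose $q>\max(I,2I/\delta)$ and substitute in \eqref{eq:taylor}.
\end{proof}

\section{Proofs of the main theorems}

\subsection{Proof of Theorem~\ref{thm:window} (Adaptation fails inside the window)}

Lemma~\ref{lem:sign} gives $V_1<\vartheta$. Consider the continuous function
\[
\Phi(a)=a+V(\beta+a,r,0)=a+V_0 .
\]
Since $r>\rho^\star(\beta+\vartheta)$, we have $\Phi(\vartheta)>\vartheta$. On the other hand,
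\[
\Phi(a)\le a+\max_y(2A_0-B_0)=1-2\beta-a+2r\to-\infty\qquad(a\to\infty).
\]
Let $a_0>\vartheta$ be the first point after $\vartheta$ where $\Phi=\vartheta$. There $V_0=\vartheta-a_0<0$. For $a\in(\vartheta,a_0)$ close enough to $a_0$, we obtain
\[
V_0<0,\qquad a+2V_0<\vartheta<a+V_0 .
\]
By Proposition~\ref{prop:screen}, the oracle accuracy tends to one uniformly on $\mathcal G_a$.

Since $V_1<\vartheta<a$, Lemma~\ref{lem:calc} gives $V_k\le\max(V_1,a+2V_0)<\vartheta$ for all $k\ge1$. By Proposition~\ref{prop:lower}(c) and Lemma~\ref{lem:chance}, there is a $\delta>0$ such that every classifier has average accuracy at most $1/C+p^{-\delta}$ over the random dictionary. A constant classifier attains $1/C$. As $C\to\infty$ and $\mathcal G_a\subset\mathcal G$, the minimax regret tends to one.\qed

\subsection{Proof of Theorem~\ref{thm:adapt} (Bayes accuracy for every contrast law)}

If $r>\xi_\vartheta(\beta,s)$, then $V_1>\vartheta$. Proposition~\ref{prop:screen}(a) and Lemma~\ref{lem:valid} give accuracy tending to one uniformly on $\mathcal G$.

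Suppose $r<\rho^\star(\beta+\vartheta)$. If $\vartheta=0$, Proposition~\ref{prop:lower}(a) and Lemma~\ref{lem:chance} give $\sup_G\Acc^\star(G)\to0$, so the regret vanishes.

Let $\vartheta>0$. Given $\mathcal D$, a test vector from class $c$ has law $Q_c=\bigotimes_jQ_{\Pi,c}(\cdot\mid W_j)$. The rule $\hE$ is the Bayes rule for the laws $\hat Q_c=\bigotimes_jQ_{\hat\Pi_j,c}(\cdot\mid W_j)$. Squared Hellinger distance is subadditive over products, and $\hat\Pi_j$ is independent of $W_j$. Take $a<\vartheta$ as in Lemma~\ref{lem:hell} and $0<\delta<\vartheta-a$. Lemmas~\ref{lem:hell} and~\ref{lem:stable} yield
\[
\E H^2(Q_c,\hat Q_c)\le p^{a-\vartheta+\delta+o(1)}\to0,
\]
uniformly in $c$ and $G$. Replacing $Q_c$ by $\hat Q_c$ changes the conditional accuracy of any rule by at most the average total variation distance. Hence
\[
\Acc^\star(G)-\Acc(\hE,G)\le\frac2C\sum_c\E H(Q_c,\hat Q_c)\to0 .
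\]
Lemma~\ref{lem:valid} transfers the conclusion to $\hP$.\qed

\subsection{Proof of Theorem~\ref{thm:pattern} (Minimax boundary with $p^a$ patterns)}

We convert boundaries into exponents using \eqref{eq:Vk} and Lemma~\ref{lem:sign}. All the boundaries are defined: if $a\le\vartheta$, then $2(\beta+a)+\vartheta-a>1$ and $\beta+\vartheta<1$; if $a>\vartheta$, then $2\beta_k+\vartheta/k\ge2\beta+\vartheta>1$.

Suppose $r<\Xi$. If $a\le\vartheta$, then $\max(V_1,a+V_0)<\vartheta$, and we use Proposition~\ref{prop:lower}(b). If $a>\vartheta$, then $V_0<0$ and $V_k<\vartheta$ for every finite $k\ge1$, and we use Proposition~\ref{prop:lower}(c). In both cases Lemma~\ref{lem:chance} bounds the average accuracy over the random dictionary by $1/C+p^{-\delta}$ for some $\delta>0$. A constant classifier gives the matching lower bound.

Suppose $r>\Xi$. If $V_1>\vartheta$, Proposition~\ref{prop:screen}(a) applies, so assume $V_1\le\vartheta$. If $a\le\vartheta$, then $V_0>\vartheta-a\ge0$, and part (c) applies. If $a>\vartheta$ and $V_0>0$, part (c) applies again. In the remaining case $a>\vartheta$, $V_0\le0$ and $V_k>\vartheta$ for some finite $k\ge2$, which is part (b). Thus a good screen exists in every case, and Lemma~\ref{lem:valid} completes the proof.\qed

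\end{document}
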